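# Anchored Local Polynomial Regression for Constrained Route Alignment: Exact Waypoints and Optimal Pointwise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A route alignment must often fit noisy measurements and also pass through waypoints whose values are known exactly. Du et al. (2026) proved that their adaptive Nadaraya–Watson (ANW) estimator is consistent at a fixed number of waypoints, and keeps the classical asymptotics elsewhere, when the waypoint weight is $o(nh^4)$. We strengthen both conclusions for one covariate whose density is bounded above and below.

We first expand ANW for arbitrary weights and waypoint sets. For continuous kernels that are positive exactly on a bounded interval, a weight large enough to act on a waypoint with nonzero slope forces an integrated squared error of order at least $n^{-3/4}$. This remains true after any fixed number of data sharpening steps.

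We then construct an anchored local polynomial (ALP) estimator: one smooth curve that passes exactly through the waypoints, whatever their number and spacing. On every Hölder class, its error at each point is bounded by an explicit product of distances to the nearest waypoints. Under Gaussian errors this bound is minimax, with constants independent of the point and the waypoints. For nondegenerate errors with bounded third moments, a normal approximation holds with the same uniformity. For sub-Gaussian errors, given bounds on the smoothness order, Hölder norm, noise level and design density, we also adapt to unknown smoothness and determine the cost of adaptation at each point.

**Keywords:** Fixed waypoints, Nadaraya–Watson estimator, data sharpening, local polynomials, minimax risk, adaptation.

## Introduction

Road and railway alignments are built from two kinds of information. Survey measurements are numerous but noisy. Stations, junctions and control points are prescribed exactly. A useful fitted curve should meet the prescribed points, remain smooth, and gain accuracy near them.

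Du et al. (2026) posed this as a nonparametric regression problem. Their ANW estimator multiplies the kernel weight of each waypoint by a parameter $\lambda$. They assume that the number of waypoints is fixed and that $\lambda/(nh^4)\to0$, where $h$ is the bandwidth. Their Theorem 1 gives convergence in probability at the waypoints. Their Theorem 2 gives the Nadaraya–Watson (NW) bias, variance and limit law at other interior points. They also propose an iterated version, DS–ANW, related to data sharpening (Choi et al. 2000) and $L_2$ boosting (Park et al. 2009).

Several other lines of work are close. Mixed interpolating–smoothing splines impose exact and approximate conditions together (Kersey 2006). Optimal pointwise errors are classical for purely noisy data (Stone 1980) and for purely exact data (Micchelli et al. 1976). Gaïffas (2004) treats degenerate designs, and DeVore et al. (2025) connect the noisy and exact rates in global norms when all observations share one noise level. Singular kernels interpolate noisy responses at the minimax rate (Belkin et al. 2019; Chhor et al. 2022), but produce spikes. Donoho (1994) describes the minimax risk of a single linear functional through an abstract modulus of continuity.

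To our knowledge, these results leave three questions open. Can reweighting enforce a waypoint without damaging the fit? How does the best attainable accuracy depend on the positions of the waypoints? Can one smooth curve attain that accuracy everywhere?

We show that reweighting starts to act at $\lambda\asymp nh$, far above the range of Du et al., and that it then loses a power of $n$ near a sloping waypoint. We next give an estimator that meets any finite set of waypoints exactly. For a curve with bounded second derivative, its root mean squared error at $x$ is at most of order
$$\min\{d_1(x),n^{-1/5}\}\,\min\{d_2(x),n^{-1/5}\},$$
where $d_1(x)$ and $d_2(x)$ are the distances to the two nearest waypoints. Under Gaussian errors, no estimator has a smaller worst-case order, at any point or for any set of waypoints. We prove the corresponding formula for every Hölder exponent.

The Modelling section sets out the model and recalls ANW. The Data Sharpening section constructs the new estimator. The theorems are stated in the Asymptotic Properties section and evaluated on examples in the Numerical Properties section. A conclusion and discussion follow, and all proofs are in the Appendix.

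## Modelling

### Estimation with fixed waypoints

Position along the route is scaled to $[0,1]$. We observe $n$ independent and identically distributed pairs and $q\ge1$ exact values:
$$Y_i=m(X_i)+\varepsilon_i\quad(i\le n),\qquad y_j=m(z_j)\quad(j\le q).$$
This is the internal constraint model of Du et al., except that $n$ counts only the noisy observations. The set $Z=\{z_1<\dots<z_q\}\subset[0,1]$ is deterministic and may depend on $n$. A planar or spatial route is handled one coordinate at a time.

### ANW and DS–ANW

For a kernel $K$ and a weight $\lambda\ge1$, define
$$Sg(x)=\frac{\sum_iK\big(\frac{x-X_i}{h}\big)g(X_i)+\lambda\sum_jK\big(\frac{x-z_j}{h}\big)g(z_j)}{\sum_iK\big(\frac{x-X_i}{h}\big)+\lambda\sum_jK\big(\frac{x-z_j}{h}\big)},$$
with $0/0=0$. Regard the responses as a function $Y$ on the data sites. After $M$ sharpening steps, DS–ANW is
$$\hat m_{\mathrm{ANW},M}=S\sum_{k=0}^M(I-S)^kY=\{I-(I-S)^{M+1}\}Y. \tag{1}$$
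The case $M=0$ is $\hat m_{\mathrm{ANW}}$. Dropping its waypoint terms gives $\hat m_{\mathrm{NW}}$.

### Smoothness classes and the waypoint profile

For $\beta>0$, put $s=\lceil\beta\rceil$ and $\alpha=\beta-s+1\in(0,1]$. For $g\in C^{s-1}(J)$ on an interval $J$, define
$$[g]_{\beta,J}=\sup_{t\ne t'\in J}\frac{|g^{(s-1)}(t)-g^{(s-1)}(t')|}{|t-t'|^\alpha},\qquad N_h(g;J)=\max\Big\{[g]_{\beta,J},\ \max_{0\le\nu<s}h^{\nu-\beta}\sup_J|g^{(\nu)}|\Big\}.$$
We omit $J$ when it is $[0,1]$. The Hölder class is $\mathcal H(\beta,L)=\{m:N_1(m)\le L\}$.

Let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the waypoints, with $d_j=\infty$ for $j>q$. The *waypoint profile* is
$$\rho_\beta(x;h)=\min\{d_s(x),h\}^{\alpha}\prod_{j=1}^{s-1}\min\{d_j(x),h\}. \tag{2}$$
It vanishes on $Z$ and equals $h^\beta$ at distance at least $h$ from $Z$. For derivatives we use the modulus
$$\omega_\nu(x;h)=\sup\{|w^{(\nu)}(x)|:\ w=0\text{ on }Z,\ N_h(w)\le1\},\qquad 0\le\nu<s.$$

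## Data Sharpening by a Waypoint Baseline (ALP)

### Motivation: enforcing waypoints without flattening

A heavily weighted local constant fit is nearly flat around a waypoint. Forcing a local polynomial through the waypoints has a different defect: a window may contain more waypoints than the polynomial has coefficients.

We therefore adjust the responses first, by subtracting a smooth curve through the waypoints. Every constraint then has the value zero, and any number of them can be imposed at once.

### The baseline

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $p\ge1$ be an integer. If $q\le p$, let $F_p$ be the Lagrange polynomial through all the waypoints. Otherwise, let $P_j$ be the polynomial of degree less than $p$ through the waypoints $z_j,\dots,z_{j+p-1}$, and set
$$F_p(t)=P_1(t)+\sum_{j=1}^{q-p}\psi\Big(\frac{t-z_j}{z_{j+p}-z_j}\Big)\{P_{j+1}(t)-P_j(t)\}. \tag{3}$$
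This is a version of the classical construction of Favard (1940); see also Whitney (1934) and de Boor (1975).

### The anchored fit

Fix an integer $r\ge p$. Let $\mathcal G$ be the set of numbers $2^{-l}$ in $[(\log n)^2/n,1]$. Put $b(t)=\psi(t+1)-\psi(t)$. For $h\in\mathcal G$ and $k=0,\dots,1/h$, define
$$\phi_k(t)=b(t/h-k),\qquad W_k=[(k-1)h,(k+1)h]\cap[0,1].$$
The functions $\phi_k$ sum to one on $[0,1]$, and $\phi_k$ vanishes there outside $W_k$.

Let $V_k$ be the space of polynomials of degree less than $r$ that vanish on $Z\cap W_k$. With the adjusted responses $R_i=Y_i-F_p(X_i)$, the ALP estimator is
$$\hat P_k=\arg\min_{P\in V_k}\sum_{X_i\in W_k}\{R_i-P(X_i)\}^2,\qquad \hat m_h=\sum_k\phi_k\,(F_p+\hat P_k). \tag{4}$$

One safeguard is needed. Divide each *cell* $[(k-1)h,kh]$ into $2r$ equal *pieces*, and set $\hat P_k=0$ if some piece of $W_k$ contains no $X_i$. Otherwise the minimizer in (4) is unique.

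### Tuning and algorithm

When $\beta$ is known, we take $r=p=s$. When only $\beta\le r$ is known, we take $p=\hat p$. This is the largest $p\le\min(r,q)$ such that all divided differences of orders $1,\dots,p-1$ at consecutive waypoints have absolute value at most $L$.

The bandwidth is then chosen by a rule of the type introduced by Lepski (1990). Put
$$D_h(g;J)=\max_{0\le\nu\le r}h^\nu\sup_J|g^{(\nu)}|,\qquad \tau(h)=\sigma\sqrt{\frac{\log n}{nh}},$$
where $\sigma$ bounds the noise level.

**Algorithm 1 (ALP with unknown smoothness).**

1. **Input:** the data, the waypoints, and constants $r,L,\sigma,\kappa$.
2. Compute $F_{\hat p}$ and the responses $R_i$. Set $h\leftarrow\min\mathcal G$.
3. While $h<1$ and $D_h(\hat m_{2h}-\hat m_h)\le\kappa\tau(h)$, set $h\leftarrow2h$.
4. **Output:** $\hat h=h$ and $\hat m=\hat m_{\hat h}$.

## Asymptotic Properties

The first two assumptions apply throughout. The last two are used only for ANW.

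**Assumption 1 (Design).** The $X_i$ have a density $f$ on $[0,1]$ with $0<f_0\le f\le f_1<\infty$.

**Assumption 2 (Errors).** $\mathbb E(\varepsilon\mid X)=0$ and $\sigma^2(x)=\mathbb E(\varepsilon^2\mid X=x)\le\sigma^2$.

**Assumption 3 (Kernel and bandwidth).** $K$ is a bounded symmetric probability density with finite variance. The sequences $h$ and $\lambda\ge1$ are deterministic, with $h\to0$ and $nh\to\infty$.

**Assumption 4 (Classical smoothness).** $m,f\in C^2[0,1]$.

We first remove the restrictions on $\lambda$ and $q$ from the theory of ANW. Define
$$A_n=\frac{\lambda}{nhf(x)}\sum_jK\Big(\frac{x-z_j}{h}\Big),\qquad G_n=\frac{\lambda}{nhf(x)}\sum_jK\Big(\frac{x-z_j}{h}\Big)\{y_j-m(x)\}.$$

**Theorem 1 (ANW with arbitrary weights and waypoints).** *Let Assumptions 1–4 hold, and fix $x\in(0,1)$, which may be a waypoint. Then $\hat m_{\mathrm{ANW}}(x)\xrightarrow{p}m(x)$ if and only if $G_n/(1+A_n)\to0$. In that case*
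$$(1+A_n)\{\hat m_{\mathrm{ANW}}(x)-m(x)\}=G_n+\hat m_{\mathrm{NW}}(x)-m(x)+o_p\big(h^2+(nh)^{-1/2}\big). \tag{5}$$

The condition is automatic for compactly supported $K$, because then $G_n=O(hA_n)$. Under the conditions of Du et al., both $A_n$ and $G_n$ are $o(h^3)$. In their regime, ANW therefore has the same first-order error as NW even at the waypoints.

For fixed $Z$, the weight begins to matter at $\lambda\asymp nh$. The next theorem describes both sides of this threshold.

**Theorem 2 (The cost of reweighting).** *Let Assumptions 1–4 hold, with $\sigma^2(\cdot)\ge\sigma_0^2>0$. Let $K$ be continuous, positive on $(-1,1)$ and zero elsewhere. Fix $Z$, $M\ge0$, and a closed interval $J\subset(0,1)$ with a waypoint $z$ in its interior. Write $\mathrm{MSE}(x)=\mathbb E\{\hat m_{\mathrm{ANW},M}(x)-m(x)\}^2$. Each of the following holds for some $c>0$ and all large $n$.*

*(a) If $\lambda/(nh)\to0$, then $\mathrm{MSE}(z)\ge c/(nh)$.*

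*(b) If $\liminf\lambda/(nh)>0$ and $m'(z)\ne0$, then*
$$\int_J\mathrm{MSE}(x)\,dx\ge c\,n^{-3/4},\qquad \sup_{x\in J}\mathrm{MSE}(x)\ge c\,n^{-2/3}.$$

Every tuning sequence has a subsequence of one of these two kinds. Either the error at the waypoint stays at the ordinary sampling level, or the classical rate $n^{-4/5}$ is lost.

Our main theorem shows that ALP avoids both outcomes. From here on, $c$ and $C$ depend only on $r,f_0,f_1$ and the fixed function $\psi$. The threshold $n_0$ may also depend on $\beta,L,\sigma$. **None of them depends on $x$, $q$ or $Z$.** We write $\|T\|_m=(\mathbb E_mT^2)^{1/2}$, and "Gaussian errors" means $N(0,\sigma^2)$ errors independent of the design.

**Theorem 3 (Exact adherence and pointwise optimality).** *Let Assumptions 1 and 2 hold, let $\beta,L>0$, and put*
$$h_n=\Big(\frac{\sigma^2}{nL^2}\Big)^{1/(2\beta+1)}.$$
*Take $r=p=s$ and the dyadic $h\in(h_n/2,h_n]$. For $n\ge n_0$, every finite waypoint set $Z$ and every $x\in[0,1]$, the following hold.*

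*(a) The curve $\hat m_h$ is infinitely differentiable and linear in the responses. For every sample, $\hat m_h(z_j)=y_j$ for all $j$.*

*(b) Its error satisfies*
$$\sup_{m\in\mathcal H(\beta,L)}\|\hat m_h(x)-m(x)\|_m\le CL\,\rho_\beta(x;h_n).$$

*(c) Under Gaussian errors, every estimator $T$ based on the noisy and exact data satisfies*
$$\sup_{m\in\mathcal H(\beta,L)}\|T-m(x)\|_m\ge cL\,\rho_\beta(x;h_n).$$

*(d) For $1\le\nu<s$, parts (b) and (c) hold for $\hat m_h^{(\nu)}(x)$ and $m^{(\nu)}(x)$, with $\omega_\nu(x;h_n)$ in place of $\rho_\beta(x;h_n)$. Moreover, $\mathbb E_m[\hat m_h]_{\beta,J}^2\le CL^2$ for every $m\in\mathcal H(\beta,L)$ and every interval $J$ of length $h$.*

Convergence in probability at a fixed number of waypoints is thus replaced by equality at arbitrarily many, with no separation condition. The same curve is minimax up to constants at every point, including the endpoints.

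Part (d) excludes spikes. For $\beta=2$ it gives $\mathbb E\int(\hat m_h'')^2\le CL^2$. In the setting of Theorem 2, ALP has zero error at the waypoints and mean squared error $O(n^{-4/5})$ uniformly in $x$.

We next extend interior asymptotic normality to points arbitrarily close to the waypoints. Write $\mathbf X=(X_1,\dots,X_n)$.

**Theorem 4 (Uniform bias, variance and normal approximation).** *Let Assumptions 1 and 2 hold, with $m\in\mathcal H(\beta,L)$, $r=p=s$ and $n\ge3$. There is an event $\mathcal E$, depending only on $\mathbf X$, with $\mathbb P(\mathcal E^c)\le Cn^{-8r-4}$, on which*
$$|\mathbb E\{\hat m_h(x)\mid\mathbf X\}-m(x)|\le CL\rho_\beta(x;h),\qquad v^2:=\mathrm{Var}\{\hat m_h(x)\mid\mathbf X\}\le\frac{C\sigma^2}{nh}\,\frac{\rho_\beta(x;h)^2}{h^{2\beta}}$$
*for all $h\in\mathcal G$, $Z$ and $x$. Suppose also that $\sigma^2(\cdot)\ge\sigma_0^2>0$ and $\mathbb E(|\varepsilon|^3\mid X)\le\mu_3$. Then on $\mathcal E$, whenever $v>0$,*
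$$\sup_t\Big|\mathbb P\Big(\frac{\hat m_h(x)-\mathbb E\{\hat m_h(x)\mid\mathbf X\}}{v}\le t\ \Big|\ \mathbf X\Big)-\Phi(t)\Big|\le\frac{C\mu_3}{\sigma_0^3\sqrt{nh}}.$$

The exact NW constants can also be retained. In (4), replace $F_p+\hat P_k$ by $\hat m_{\mathrm{NW}}$ whenever $d_1(kh)\ge2h$. Since $\phi_k(x)\neq0$ requires $|x-kh|<h$, the resulting curve equals $\hat m_h$ where $d_1(x)\le h$ and equals $\hat m_{\mathrm{NW}}$ where $d_1(x)\ge3h$. It still meets every waypoint, and on the second region it has exactly the NW bias, variance and distribution.

Finally, we remove the need to know $\beta$. Put
$$\bar h_\beta=\Big(\frac{\sigma^2\log n}{nL^2}\Big)^{1/(2\beta+1)}.$$

**Theorem 5 (Adaptation and its pointwise cost).** *Let Assumptions 1 and 2 hold, and fix $r$, $L$ and $\sigma$.*

*(a) Suppose $\mathbb E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all $t$. Run Algorithm 1 with a sufficiently large $\kappa=\kappa(r,f_0,f_1)$. Its output $\hat m$ is infinitely differentiable and meets every waypoint. For every $\beta\in(0,r]$, $n\ge n_0$, $Z$ and $m\in\mathcal H(\beta,L)$,*
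$$\mathbb E_m\sup_{x\notin Z}\Big\{\frac{\hat m(x)-m(x)}{\rho_\beta(x;\bar h_\beta)}\Big\}^2+\mathbb E_m[\hat m]_\beta^2\le CL^2.$$

*(b) Suppose the errors are Gaussian. Let $0<\beta<\beta'\le r$ and $\gamma=\frac{\beta'}{2\beta'+1}-\frac{\beta}{2\beta+1}$. For $n\ge n_0$, every $Z$, every $x\notin Z$ and every estimator $T$, the bound*
$$\sup_{m\in\mathcal H(\beta',L)}\|T-m(x)\|_m\le n^{\gamma/3}L\rho_{\beta'}(x;\bar h_{\beta'})$$
*implies*
$$\sup_{m\in\mathcal H(\beta,L)}\|T-m(x)\|_m\ge cL\rho_\beta(x;\bar h_\beta).$$
*In this part, $c$ and $n_0$ may also depend on $\beta$ and $\beta'$.*

For $\beta<r$, the cost of adaptation at $x$ is therefore $\rho_\beta(x;\bar h_\beta)/\rho_\beta(x;h_n)$, up to constants. Far from $Z$, this is the classical factor $(\log n)^{\beta/(2\beta+1)}$ of Lepski (1990) and Brown and Low (1996). Nearby waypoints reduce it, and it disappears once $s$ waypoints lie within distance $h_n$.

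## Numerical Properties

The following values are computed from (2); no simulation is involved. Take $\beta=2$ and $L=\sigma=1$, with $r\ge3$ for the last column.

| Position of $x$ | Order of minimax RMSE | Cost of adaptation |
|---|---|---|
| $d_1\ge\bar h_2$ | $n^{-2/5}$ | $(\log n)^{2/5}$ |
| $0<d_1\le h_n$ and $d_2\ge\bar h_2$ | $d_1n^{-1/5}$ | $(\log n)^{1/5}$ |
| $0<d_1\le d_2\le h_n$ | $d_1d_2$ | $1$ |

In the second row, the waypoint supplies the level and the noisy data supply the slope. In the third, the two waypoints supply both.

For equally spaced waypoints $z_j=j/q$ and any $\beta$, formula (2) gives $\sup_x\rho_\beta(x;h_n)\asymp\min(h_n,1/q)^\beta$. Such waypoints improve the order of the worst pointwise error exactly when $qh_n\to\infty$.

## Conclusion

Kernel reweighting either leaves a waypoint error at the ordinary sampling level or, where the curve has nonzero slope, slows the rate of the surrounding fit. Subtracting a baseline and anchoring the local polynomials removes this conflict. The resulting curve meets any finite set of waypoints exactly and attains the minimax profile (2) at all points at once.

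## Discussion: Scope and Possible Extensions

ALP interpolates whatever values are prescribed, including external design targets. Its risk bounds, like those of Du et al., require $y_j=m(z_j)$.

Theorem 2 concerns deterministic tuning, compactly supported kernels and a fixed number of sharpening steps. Theorems 3 and 5 are sharp up to constants, and Algorithm 1 needs bounds on $L$, $\sigma$ and $f$. With several covariates, the profile would depend on the shape of the waypoint set as well as on distances. The extension operators of Fefferman (2009) are a natural starting point for that problem.

## Appendix: Proofs

### Proof of Theorem 1

Put $e=\hat m_{\mathrm{NW}}(x)-m(x)$ and $\eta=\{nhf(x)\}^{-1}\sum_iK((x-X_i)/h)$. The standard mean and variance calculations for kernel sums give $e=o_p(1)$ and $\eta-1=O_p(h^2+(nh)^{-1/2})$. When $\eta>0$,
$$\hat m_{\mathrm{ANW}}(x)-m(x)=\frac{\eta e+G_n}{\eta+A_n}.$$
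Since $|G_n|\le2A_n\sup|m|$, this equals $G_n/(1+A_n)+o_p(1)$. That proves the first claim. The identity
$$(1+A_n)\frac{\eta e+G_n}{\eta+A_n}-(e+G_n)=(\eta-1)\,\frac{A_ne-G_n}{\eta+A_n}$$
gives (5), because the last fraction is $o_p(1)$ when $G_n/(1+A_n)\to0$. ∎

### Proof of Theorem 2

Use the coordinate $t=(x-z)/h$, and put $t_i=(X_i-z)/h$ and $a_n=\lambda/\{nhf(z)\}$. For bounded $t$ and large $n$, no other waypoint enters $S$. For every continuous $H$,
$$\frac1{nhf(z)}\sum_iK(t-t_i)H(t_i)=(K*H)(t)+o_p(1) \tag{6}$$
uniformly on bounded sets. Indeed, at each $t$ the mean converges and the variance is $O(1/(nh))$. Uniformity follows from a finite net, since $K$ is uniformly continuous and a bounded interval contains $O_p(nh)$ of the $t_i$.

*Variance.* By (1), the estimator is a fixed linear combination of $SY,\dots,S^{M+1}Y$ whose coefficients sum to one. The denominator of $S$ is positive at every data site. If it is positive at $x$, the estimator at $x$ is thus a weighted sum of the responses within distance $(M+1)h$, with weights summing to one.

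By Markov's inequality, at most $8(M+1)f_1nh$ of these responses are noisy, with probability at least $3/4$. Suppose the noisy weights sum to at least $1/2$ with probability tending to one. The Cauchy–Schwarz inequality then bounds the conditional variance below by $c/(nh)$ with probability at least $1/2$. Hence $\mathrm{MSE}(x)\ge c/(nh)$.

This applies uniformly on a fixed subinterval $J'\subset J$ at positive distance from $Z$. There no waypoint has any weight, and the denominator is positive with probability at least $1-(1-f_0h)^n$.

It also applies at $x=z$ when $a_n\to0$. By (6), $0\le S^k\mathbf 1_{\{z\}}\le\sup S\mathbf 1_{\{z\}}=O_p(a_n)$ for $k\ge1$, so the waypoint's weight tends to zero. This proves (a).

*Bias.* Suppose $a_n\ge a_0>0$. The conditional bias is $-(I-S)^{M+1}m$. We have $m(z+ht)=m(z)+hm'(z)\{t+o(1)\}$, and $K$ is symmetric. So (6) gives, uniformly for bounded $t$,
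$$\frac{(I-S)m}{hm'(z)}=g_{a_n}+o_p(1),\qquad g_a(t)=\frac{t\,aK(t)}{1+aK(t)}.$$
The operator $S$ averages over a window of radius one. Applying $(I-S)^M$ therefore keeps the remainder $o_p(1)$ on bounded sets.

Since $g_{a_n}=0$ on $[1,\infty)$, we have $S^kg_{a_n}=0$ on $[k+1,\infty)$. Consequently
$$(I-S)^Mg_{a_n}=(-1)^MS^Mg_{a_n}\quad\text{for }t\ge M.$$

Let $H_0=\max(g_{a_0},0)$ and $H_k=K*H_{k-1}$. Each $H_k$ is continuous and positive on $(k,k+1)$. We claim that $S^kg_{a_n}\ge H_k-o_p(1)$ uniformly on bounded subsets of $[k,\infty)$. For $k=0$, this follows from monotonicity in $a$. For $t\ge k\ge1$, the waypoint has no weight and $S$ averages only over points $t_i>k-1$. The induction step then follows from (6).

With probability tending to one, the absolute conditional bias is therefore at least $ch$ for all $t\in[M+\frac14,M+\frac34]$. Combined with the variance bound on $J'$, this gives
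$$\int_J\mathrm{MSE}\ge c\Big(h^3+\frac1{nh}\Big)\ge cn^{-3/4},\qquad \sup_J\mathrm{MSE}\ge c\Big(h^2+\frac1{nh}\Big)\ge cn^{-2/3}.\qquad∎$$

### Three lemmas

From now on $\beta\le r$ and $h\le1$. We use the following elementary bounds:
$$N_h\le N_{\theta h}\le\theta^{-\beta}N_h\quad(0<\theta\le1),\qquad N_h(g;J)\le2h^{-\beta}D_h(g;J), \tag{7}$$
$$N_h\big(b((\cdot-t_0)/h)\,g\big)\le CN_h(g;W),\qquad W=[t_0-h,t_0+h]\cap[0,1]. \tag{8}$$

The first bound in (7) is immediate. The second follows from
$$|g^{(s-1)}(t)-g^{(s-1)}(t')|\le D_h(g;J)\,h^{1-s}\min(2,|t-t'|/h).$$
For (8), suppose $N_h(g;W)=1$. On $W$, each $g^{(\nu)}$ with $\nu<s$ is bounded by $h^{\beta-\nu}$ and has $\alpha$-Hölder constant at most $2h^{\beta-\nu-\alpha}$. Leibniz's rule gives the bound on $W$. The product and its derivatives vanish at $t_0\pm h$, so extension by zero preserves it.

We also use $D_h(P;J)\le C\sup_J|P|$ for polynomials $P$ of degree less than $r$ and $h\le|J|\le2h$. This follows by rescaling and equivalence of norms.

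**Lemma 1 (Profile).** $c\rho_\beta(x;h)\le\omega_0(x;h)\le2\rho_\beta(x;h)$.

*Proof.* All three terms vanish on $Z$, so let $x\notin Z$. Order the waypoints as $z_{(1)},z_{(2)},\dots$ by distance from $x$. Put $k=\min(s-1,\#\{j:d_j<h\})$ and $\delta=\min(d_{k+1},h)$. Then
$$\rho_\beta(x;h)=d_1\cdots d_k\,\delta^{\beta-k}.$$

Let $w$ vanish on $Z$, with $N_h(w)\le1$. The interpolation remainder formula gives $|w(x)|=d_1\cdots d_k|w^{(k)}(\xi)|/k!$ for some $\xi$ with $|\xi-x|\le\delta$. If $\delta=h$, then $|w^{(k)}(\xi)|\le\delta^{\beta-k}$. Otherwise $k=s-1$, and $s$ waypoints lie within distance $\delta$ of $x$. By Rolle's theorem, so does a zero of $w^{(s-1)}$. Hence $|w^{(k)}(\xi)|\le(2\delta)^\alpha\le2\delta^{\beta-k}$. This proves the upper bound.

For the lower bound, take
$$w(t)=\delta^{\beta-k}\,b\Big(\frac{t-x}{\delta}\Big)\prod_{j\le k}(t-z_{(j)}).$$
This function vanishes on all of $Z$, and $|w(x)|=\rho_\beta(x;h)$. Since $d_j\le\delta$ for $j\le k$, we have $D_\delta(w)\le C\delta^\beta$. By (7), $N_h(w)\le N_\delta(w)\le C$. ∎

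**Lemma 2 (Baseline).** *The function $F_p$ meets every waypoint. If $m\in\mathcal H(\beta,L)$ and $p=s$ or $p=\hat p$, then $u=m-F_p$ satisfies $N_1(u)\le CL$.*

*Proof.* Let $c_j$ be the divided difference of the values at $z_j,\dots,z_{j+p-1}$. When $q\le p$, interpolation is clear and $F_p^{(p-1)}$ is constant. When $q>p$,
$$P_{j+1}-P_j=(c_{j+1}-c_j)\prod_{l=1}^{p-1}(t-z_{j+l}).$$
Evaluate (3) at $z_i$. The terms with $j\ge i$ have $\psi=0$. Those with $i-p<j<i$ have a vanishing product. Those with $j\le i-p$ have $\psi=1$. Thus $F_p(z_i)=P_{\max(1,i-p+1)}(z_i)=y_i$.

Put $\ell_j=z_{j+p}-z_j$. Differentiating (3) gives
$$F_p^{(p-1)}=(p-1)!\Big\{c_1+\sum_j(c_{j+1}-c_j)\chi_j\Big\}. \tag{9}$$
Here $(p-1)!\chi_j$ is the $(p-1)$th derivative of $\psi((t-z_j)/\ell_j)\prod_{l=1}^{p-1}(t-z_{j+l})$. So $\chi_j=0$ for $t\le z_j$, $\chi_j=1$ for $t\ge z_{j+p}$, and $|\chi_j'|\le C/\ell_j$. Each point lies in at most $p$ of the intervals $(z_j,z_{j+p})$.

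*The case $p=s$.* We show that $[F_s]_\beta\le CL$, and may assume $q>s$. We have $(s-1)!c_j=m^{(s-1)}(\xi_j)$ for some $\xi_j\in[z_j,z_{j+s-1}]$. Hence $|c_{j+1}-c_j|\le L\ell_j^\alpha$. Consider the increment of (9) between $t<t'$.

- At most $2s$ intervals $(z_j,z_{j+s})$ contain $t$ or $t'$. Each contributes at most $CL\ell_j^\alpha\min(1,(t'-t)/\ell_j)\le CL(t'-t)^\alpha$.
- The indices with $[z_j,z_{j+s}]\subset[t,t']$ are consecutive. Their contributions telescope to a difference of two values of $m^{(s-1)}$ in $[t,t']$, which is at most $L(t'-t)^\alpha$ in absolute value.
- The other indices contribute nothing.

*The case $p=\hat p$.* The mean value formula for divided differences gives $\hat p\ge\min(s,q)$. If $\hat p\le s$, then $F_{\hat p}=F_s$.

If $p=\hat p>s$, then all $|c_j|\le L$. In (9), the terms with $z_{j+p}\le t$ telescope with $c_1$ to a single $c_j$, and at most $p$ other terms are nonzero. So $|F_p^{(p-1)}|\le CL$; this is also clear when $q=p$. For $1\le\nu<p$, the definition of $\hat p$ and the mean value formula give a point where $|F_p^{(\nu)}|\le\nu!L$. Successive integration yields $|F_p^{(s)}|\le CL$, and hence $[F_p]_\beta\le CL$.

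In both cases $[u]_\beta\le CL$. By Rolle's theorem, $u^{(\nu)}$ has a zero for each $\nu<\min(s,q)$. If $q\le\nu<s$, then $u^{(\nu)}=m^{(\nu)}$. Downward induction from $\nu=s-1$ now gives $\sup|u^{(\nu)}|\le CL$ for all $\nu<s$. ∎

Let $\mathcal E$ be the event that, for every $h\in\mathcal G$, every piece contains between $f_0nh/(4r)$ and $f_1nh/r$ design points, none of them at an endpoint. There are at most $Cn$ pieces, and each has expected count at least $c(\log n)^2$. Chernoff's bounds give $\mathbb P(\mathcal E^c)\le Cn^{-8r-4}$.

**Lemma 3 (Local fits).** *In the setting of Lemma 2, let $h\in\mathcal G$ and $\Gamma_k=N_h(\hat P_k-u;W_k)$. On $\mathcal E$,*
$$\Gamma_k^2\le C\Big(L^2+\frac1{nh^{2\beta+1}}\sum_{l=1}^{\dim V_k}\zeta_{kl}^2\Big), \tag{10}$$
*where each $\zeta_{kl}$ is a linear combination of the errors whose coefficients depend only on $\mathbf X$ and $Z$ and have unit sum of squares. For every sample,*
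$$\sup_{W_k}\hat P_k^2\le C\sum_iR_i^2,\qquad \Gamma_k^2\le Cn^{2r}\Big(L^2+\sum_iR_i^2\Big). \tag{11}$$

*Proof.* If $W_k$ contains at least $s$ waypoints, put $Q_k=0$. Otherwise, enlarge $Z\cap W_k$ to $s$ distinct points of $W_k$, and let $Q_k$ be the polynomial of degree less than $s$ that interpolates $u$ there.

In both cases $Q_k\in V_k$. The function $u-Q_k$ has $s$ zeros in $W_k$, and $[u-Q_k]_{\beta,W_k}\le CL$. Rolle's theorem and integration give $N_h(u-Q_k;W_k)\le CL$. By (7),
$$\Gamma_k\le CL+Ch^{-\beta}\sup_{W_k}|\hat P_k-Q_k|. \tag{12}$$

Suppose each piece of a cell $\Delta\subset W_k$ contains at least $n_\Delta$ design points. Choosing one point from every second piece gives $r$ points separated by at least $h/(2r)$. Apply Lagrange's formula to $n_\Delta$ disjoint such selections and add the resulting bounds. For every polynomial $P$ of degree less than $r$, this gives
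$$n_\Delta\sup_{W_k}P^2\le C\sum_{X_i\in\Delta}P(X_i)^2. \tag{13}$$

On $\mathcal E$, choose a basis $U_{kl}$ of $V_k$ that is orthonormal for the inner product $\sum_{X_i\in W_k}P(X_i)Q(X_i)$. Put $\zeta_{kl}=\sum_{X_i\in W_k}U_{kl}(X_i)\varepsilon_i$. The polynomial $\hat P_k-Q_k$ is the orthogonal projection of the values $(u-Q_k)(X_i)+\varepsilon_i$ onto $V_k$. Therefore
$$\sum_{X_i\in W_k}(\hat P_k-Q_k)(X_i)^2\le Cnh\,L^2h^{2\beta}+2\sum_l\zeta_{kl}^2.$$
Together with (12) and (13), this proves (10).

For (11), either $\hat P_k=0$, or (13) holds with $n_\Delta=1$. Projection does not increase the sum of squares, which gives the first bound. The second follows from (7), Lemma 2 and $h\ge1/n$. ∎

### Proof of Theorem 3

Part (a) follows from (4), Lemma 2 and the fact that each $\phi_k\hat P_k$ vanishes on all of $Z$.

*Upper bounds.* Write
$$\hat m_h-m=\sum_kw_k,\qquad w_k=\phi_k(\hat P_k-u).$$
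Each $w_k$ vanishes on $Z$, and $N_h(w_k)\le C\Gamma_k$ by (8). The definition of $\omega_\nu$ gives, for $\nu<s$,
$$|\hat m_h^{(\nu)}(x)-m^{(\nu)}(x)|\le C\omega_\nu(x;h)\sum_{k:\,|x-kh|<h}\Gamma_k. \tag{14}$$
The sum has at most two terms.

We have $\mathbb E(\zeta_{kl}^2\mid\mathbf X)\le\sigma^2$ and $\mathbb E(R_i^2\mid\mathbf X)\le CL^2+\sigma^2$. Using (10) on $\mathcal E$ and (11) on its complement,
$$\mathbb E\Gamma_k^2\le C\Big(L^2+\frac{\sigma^2}{nh^{2\beta+1}}\Big)+Cn^{2r+1}(L^2+\sigma^2)\,n^{-8r-4}\le CL^2.$$
By (7), $\omega_\nu(x;h)\le\omega_\nu(x;h_n)$. With Lemma 1, this proves (b) and the upper bound for derivatives in (d). At most three of the $w_k$ are nonzero on an interval of length $h$, which gives the seminorm bound in (d).

*Lower bounds.* We use the two-point argument of Brown and Low (1996). Let $h\le1$ be any number with $Lh^\beta\le\sigma$. Let $w$ vanish on $Z$, with $N_h(w)\le1$, and put
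$$g=c_0L\,b\big((\cdot-x)/h\big)\,w.$$
By (8), a small constant $c_0$ ensures $N_h(g)\le L$. Then $g\in\mathcal H(\beta,L)$ and $|g|\le Lh^\beta$, and $g$ is supported on an interval of length at most $2h$. Since $b(0)=1$ and all derivatives of $b$ vanish at $0$, we have $g^{(\nu)}(x)=c_0Lw^{(\nu)}(x)$.

The curves $g$ and $0$ produce identical waypoint values. Using $e^t-1\le2t$ on $[0,1]$, their likelihood ratio $\Lambda$ satisfies
$$\mathbb E_0\Lambda^2=\Big(\int e^{g^2/\sigma^2}f\Big)^n\le\exp\big(4f_1nL^2h^{2\beta+1}/\sigma^2\big).$$
Also $|g^{(\nu)}(x)|\le\|T-g^{(\nu)}(x)\|_g+\mathbb E_0(\Lambda|T|)$. Apply the Cauchy–Schwarz inequality and take the supremum over $w$:
$$c_0L\,\omega_\nu(x;h)\le\sup_{m\in\mathcal H(\beta,L)}\|T-m^{(\nu)}(x)\|_m+\exp\big(2f_1nL^2h^{2\beta+1}/\sigma^2\big)\|T\|_0. \tag{15}$$

Take $h=h_n$, which is admissible for $n\ge n_0$. The exponential equals $e^{2f_1}$, and $\|T\|_0$ is at most the supremum in (15). With Lemma 1, this proves (c) and the lower bound in (d). ∎

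### Proof of Theorem 4

By linearity, the conditional mean of $\hat m_h$ is the estimator computed with all $\varepsilon_i=0$. The bias bound follows from (10), (14) and Lemma 1. The centered part is the estimator computed with $m=0$, for which (10) holds with $L=0$. The same three results give the variance bound.

The centered part equals $\sum_ia(X_i)\varepsilon_i$, where
$$a(t)=\sum_k\phi_k(x)\,\mathbf 1_{W_k}(t)\sum_lU_{kl}(x)U_{kl}(t).$$
On each open cell, $a$ is a polynomial of degree less than $r$. By (13), on $\mathcal E$,
$$\max_ia(X_i)^2\le\frac C{nh}\sum_ia(X_i)^2.$$
For independent centered summands, the Berry–Esseen theorem bounds the distance in the statement by an absolute constant times the sum of the third absolute moments divided by $v^3$. Here that ratio is at most
$$\frac{\mu_3\sum_i|a(X_i)|^3}{\sigma_0^3\{\sum_ia(X_i)^2\}^{3/2}}\le\frac{C\mu_3}{\sigma_0^3\sqrt{nh}}.\qquad∎$$

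### Proof of Theorem 5

*(a)* Smoothness and interpolation hold for every $\hat m_h$, as in Theorem 3(a). Let $h_*$ be the dyadic number in $(\bar h_\beta/2,\bar h_\beta]$. It lies in $\mathcal G$ for $n\ge n_0$. We have $Lh^\beta\le\tau(h)$ for $h\le h_*$, and $\tau(h_*)\le CLh_*^\beta$. Since $\hat m-m$ vanishes on $Z$, Lemma 1 reduces the claim to
$$\mathbb E\,N_{h_*}(\hat m-m)^2\le CL^2. \tag{16}$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which $|\zeta_{kl}|\le\sigma\sqrt{(16r+10)\log n}$ for all $k,l$ and all $h\in\mathcal G$. There are at most $Cn$ such variables, and each is conditionally sub-Gaussian with parameter $\sigma$. So $\mathcal E'$ fails with probability at most $Cn^{-8r-4}$.

On $\mathcal E'$, (10) gives $\Gamma_k\le Ch^{-\beta}\tau(h)$ for $h\le h_*$. In particular, $\sup_{W_k}|\hat P_k-u|\le C\tau(h)$. Now let $h<h_*$, and display the bandwidth in the subscripts:
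$$\hat m_{2h}-\hat m_h=\sum_{k,l}\phi_{k,h}\,\phi_{l,2h}\,(\hat P_{l,2h}-\hat P_{k,h}).$$
On a cell $\Delta$ of length $h$, at most four terms are nonzero, and $\Delta$ lies in both windows of each such term. Each polynomial difference is thus at most $C\tau(h)$ in absolute value on $\Delta$.

The polynomial derivative bound and Leibniz's rule give $D_h(\hat m_{2h}-\hat m_h)\le C\tau(h)$, with $C$ independent of $\kappa$. Choose $\kappa$ at least this large. Then $\hat h\ge h_*$ on $\mathcal E'$, and the stopping rule gives
$$D_{h_*}(\hat m-\hat m_{h_*})\le\sum_{h\in\mathcal G,\ h_*\le h<\hat h}D_h(\hat m_{2h}-\hat m_h)\le4\kappa\tau(h_*).$$
By (7), $N_{h_*}(\hat m-\hat m_{h_*})\le CL$. At bandwidth $h_*$, any two points involve at most four of the $w_k$. Hence
$$N_{h_*}(\hat m_{h_*}-m)\le4\max_kN_{h_*}(w_k)\le CL.$$
Thus $N_{h_*}(\hat m-m)\le CL$ on $\mathcal E'$.

For every sample, $\hat m-m=\sum_k\phi_{k,\hat h}\hat P_{k,\hat h}-u$, and both $\hat h$ and $h_*$ lie in $[1/n,1]$. So (7), (11) and Lemma 2 give
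$$N_{h_*}(\hat m-m)^2\le Cn^{4r}\Big(L^2+\sum_iR_i^2\Big).$$
Sub-Gaussianity gives $\mathbb E(\sum_iR_i^2)^2\le Cn^2(L+\sigma)^4$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E'$ contributes at most
$$Cn^{4r+1}(L+\sigma)^2\,n^{-4r-2}\le CL^2$$
for $n\ge n_0$. This proves (16).

*(b)* By (2), $h^{-\beta}\rho_\beta(x;h)$ is a product of powers of the numbers $\min(d_j/h,1)$, and it is nonincreasing in both $h$ and $\beta$. For $n\ge n_0$ we have $\bar h_{\beta'}\ge\bar h_\beta$, so
$$\rho_{\beta'}(x;\bar h_{\beta'})\le\Big(\frac{\sigma^2\log n}{nL^2}\Big)^\gamma\rho_\beta(x;\bar h_\beta).$$

Choose $\theta\in(0,1]$ with $2f_1\theta^{2\beta+1}\le\gamma/3$. Apply (15) with $\nu=0$ and $h=\theta\bar h_\beta$, which is admissible for $n\ge n_0$. By (7) and Lemma 1, its left side is at least $c\theta^\beta L\rho_\beta(x;\bar h_\beta)$. Since $0\in\mathcal H(\beta',L)$, its last term is at most
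$$n^{2\gamma/3}\Big(\frac{\sigma^2\log n}{nL^2}\Big)^\gamma L\rho_\beta(x;\bar h_\beta).$$
The coefficient of $L\rho_\beta(x;\bar h_\beta)$ tends to zero and does not depend on $x$ or $Z$. Absorbing this term into the left side completes the proof. ∎

## References

Belkin, M., Rakhlin, A., and Tsybakov, A. B. (2019). "Does data interpolation contradict statistical optimality?" *Proc. AISTATS*.

Brown, L. D., and Low, M. G. (1996). "A constrained risk inequality with applications to nonparametric functional estimation." *Ann. Statist.*, 24, 2524–2535.

Chhor, J., Sigalla, S., and Tsybakov, A. B. (2022). "Benign overfitting and adaptive nonparametric regression." arXiv:2206.13347.

Choi, E., Hall, P., and Rousson, V. (2000). "Data sharpening methods for bias reduction in nonparametric regression." *Ann. Statist.*, 28, 1339–1355.

de Boor, C. (1975). "How small can one make the derivatives of an interpolating function?" *J. Approx. Theory*, 13, 105–116.

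DeVore, R., Nowak, R. D., Parhi, R., Petrova, G., and Siegel, J. W. (2025). "Optimal recovery meets minimax estimation." arXiv:2502.17671.

Donoho, D. L. (1994). "Statistical estimation and optimal recovery." *Ann. Statist.*, 22, 238–270.

Du, S., Chen, Y., Yang, W., Li, Q., and Shi, X. (2026). "Adaptive kernel regression for constrained route alignment: Theory and iterative data sharpening." arXiv:2601.01344.

Favard, J. (1940). "Sur l'interpolation." *J. Math. Pures Appl.*, 19, 281–306.

Fefferman, C. (2009). "Extension of $C^{m,\omega}$-smooth functions by linear operators." *Rev. Mat. Iberoam.*, 25, 1–48.

Gaïffas, S. (2004). "Convergence rates for pointwise curve estimation with a degenerate design." arXiv:math/0410354.

Kersey, S. N. (2006). "Mixed interpolating–smoothing splines and the ν-spline." *J. Math. Anal. Appl.*, 322, 28–40.

Lepski, O. V. (1990). "On a problem of adaptive estimation in Gaussian white noise." *Theory Probab. Appl.*, 35, 454–466.

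Micchelli, C. A., Rivlin, T. J., and Winograd, S. (1976). "The optimal recovery of smooth functions." *Numer. Math.*, 26, 191–200.

Park, B. U., Lee, Y. K., and Ha, S. (2009). "$L_2$ boosting in kernel regression." arXiv:0909.0833.

Stone, C. J. (1980). "Optimal rates of convergence for nonparametric estimators." *Ann. Statist.*, 8, 1348–1360.

Whitney, H. (1934). "Differentiable functions defined in closed sets. I." *Trans. Amer. Math. Soc.*, 36, 369–387.
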